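# Optimal subsampling for partially linear models with crossed fixed effects: minimax rates and a phase transition

Claude

*Autonomous unpublished manuscript*

## Abstract

We study subsampling for the coefficient of a partially linear model whose nuisance function has too many parameters to be learned from a small subsample. The nuisance function is a sum of fixed effects of categorical covariates, and the number of levels is proportional to the full sample size $n$. The design is a random lift of a fixed, possibly unbalanced, template with more rows than levels. Nuisance values are bounded and errors are sub-Gaussian. A scheme may inspect all covariates and adaptively read the treatment and response of $r$ rows. We prove that the minimax mean squared error is
$$r^{-1}\min(r,n/r)^{(3-4/p_*)_+}$$
up to a factor $n^{o(1)}$. Here $p_*$ is the critical exponent for the existence of an $\ell^p$ contrast on the covering tree of the template. If $p_*<4/3$, a cluster subsampling scheme has risk $O(1/r)$ and gives asymptotically normal inference for $r=o(n)$, without estimating any fixed effect. If $p_*>4/3$, no scheme attains the root-$r$ rate when $r$ and $n/r$ grow polynomially in $n$. For $t$ factors with $s$ rows per level, the transition occurs at $s=1+(t-1)^3$. The results extend to instrumental variable models with a strong linear first stage.

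**Keywords:** Fixed effects; high dimensionality; instrumental variable; minimax lower bound; nonbacktracking walk.

## 1. Introduction

Subsampling aims at valid inference from a small part of a large data set. Most of its optimality theory fixes a weighted estimator and then chooses a sampling probability for each row (Wang et al., 2018; Ai et al., 2021). Shao et al. (2025) carried this approach to partially linear models (PLMs) and partially linear instrumental variable models (PLIVMs). They learn the nuisance functions on a uniform pilot sample and evaluate an orthogonal score (Chernozhukov et al., 2018) on a second sample of size $r$. Their root-$r$ inference requires the pilot to estimate the nuisance functions with error $o(r^{-1/4})$.

This requirement excludes a common source of high dimensionality. Large data sets often contain identifiers of workers, firms, customers or products, each occurring only a few times (Abowd et al., 1999). The number $q$ of nuisance parameters is then proportional to $n$. The full data still allow root-$n$ inference (Cattaneo et al., 2018), but a small pilot never sees most of the levels. Can a subsample support root-$r$ inference when it cannot learn the nuisance function? If not, what is the best accuracy that any subsample can give?

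Existing subsampling results do not reach this regime. Guarantees for the whole regression function use at least of order $q$ rows (Chen and Price, 2019). The theory for rare features in Dong et al. (2026) requires each feature to appear increasingly often in the subsample. Closer in spirit is Andoni et al. (2019), who approximate one coordinate of a linear system from few queries. They obtain polylogarithmic cost for well-conditioned diagonally dominant systems and a polynomial lower bound for a particular positive semidefinite system. Halkiewicz (2026) uses contrasts that remove fixed effects to construct exact tests. These works do not determine a minimax subsampling rate.

We answer both questions for random lifts of a fixed template, under the boundedness and tail conditions of Section 3. Our contributions are the following.

**(1)** We determine the minimax risk over all adaptive schemes and all estimators, for every $1\le r\le n$, up to a factor $n^{o(1)}$ (Theorem 4). The exponent depends on the design through one number $p_*$ and changes phase at $p_*=4/3$. With three factors and five rows per level, for example, the risk is $r^{-2/3}n^{o(1)}$ for $r\le\sqrt n$. With ten rows per level it is of order $1/r$.

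**(2)** We construct a scheme that attains these rates (Theorem 2) and provides confidence intervals when $p_*<4/3$ (Theorem 3). It samples clusters of rows linked through shared levels. By contrast, sampling rows independently with probabilities of bounded ratio has risk at least $c/\log^2n$ whenever the total sample size is at most $\sqrt n$ (Theorem 6).

Several ingredients come from elsewhere. On a regular tree our contrast is the tree vector of Guruswami et al. (2022), who relate it to a construction of Alon. The variance reduction follows the multilevel Monte Carlo principle (Giles, 2015). The lower bound reduces to a Gaussian testing problem of the kind studied by Aaronson and Ambainis (2015). The spectral estimates rest on Bordenave and Collins (2019).

Section 2 introduces the models and $p_*$. Section 3 gives the scheme and its optimality for PLMs, Section 4 treats PLIVMs, and Section 5 concludes. All proofs are in the appendix.

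## 2. Models of interest and the critical exponent

Each row has a response $y_i$, a scalar treatment $d_i$, and $t\ge2$ categorical covariates $x_i=(x_{i1},\dots,x_{it})$, called factors. We condition on the covariates and consider the PLM
$$y_i=\theta_0d_i+g_0(x_i)+u_i,\qquad d_i=m_0(x_i)+v_i,\qquad g_0(x_i)=\sum_{j=1}^tg_{0j}(x_{ij}).\tag{1}$$
Let $X$ be the $n\times q$ matrix of level indicators, so that the vector of values of $g_0$ lies in the column space of $X$. The values $m_0(x_i)$ are treated as an arbitrary bounded vector. For the designs below with $t\ge3$, the $x_i$ are distinct with probability $1-O(1/n)$, so this is the same as an arbitrary bounded function.

**Designs.** A *template* is a finite design with $M$ rows and $M'$ levels in total. We view it as a bipartite graph joining each row $a$ to its $t$ levels, and write $a\in\ell$ if row $a$ has level $\ell$. For every such pair, draw an independent uniform permutation $\sigma_{a\ell}$ of $[k]=\{1,\dots,k\}$.

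The *random lift* has rows $(a,i)$ and levels $(\ell,i)$, $i\in[k]$, and row $(a,i)$ has level $(\ell,\sigma_{a\ell}(i))$. Thus $n=Mk$ and $q=M'k$. The rows $(a,\cdot)$ form *stratum* $a$. The lift keeps the level sizes of the template and the pattern in which different kinds of level meet. If the template has one level per factor, the lift consists of $M$ independent Latin hypercube samples.

The template is fixed and $k\to\infty$. A statement holds for *typical designs* if it holds on a set of lifts whose probability tends to one. This set and the constants $c,C$ may depend on the template and on fixed tuning constants, but not on $r$ or the parameters in (1). The constants do not depend on $n$.

**Subsampling schemes.** A scheme of size $r$ knows the whole design, including the strata, and reads $(d_i,y_i)$ for at most $r$ rows. Each choice may be randomized and may depend on all values read earlier. The scheme then returns an estimate of $\theta_0$.

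**Contrasts.** Let $\mathbb T$ be the universal covering tree of the template. A *contrast* is a real function on the rows of $\mathbb T$ whose sum over every level is zero. Define
$$p_*=\inf\{p\ge1:\mathbb T\text{ has a nonzero contrast in }\ell^p\},\qquad \beta=(3-4/p_*)_+,\qquad \bar r=\min(r,n/r).$$
We assume throughout:

**(A.1)** The template is connected, each level has at least two rows, and $M'<M$.

**Proposition 1** *Under (A.1), $1\le p_*<2$, and $p_*=1$ if $t=2$. If every level of factor $j$ has $s_j$ rows, then $p_*$ is the unique solution of*
$$\sum_{j=1}^t\frac1{1+(s_j-1)^{p_*-1}}=1.\tag{2}$$

## 3. Subsampling estimation for PLMs

We first use a contrast to build a full-data score that removes $g_0$ exactly. We then expand the score over paths in the design and estimate the terms from small clusters of rows. Below, $\|\cdot\|$ is the Euclidean or operator norm and $\|\cdot\|_F$ is the Frobenius norm.

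### 3.1 Subsampling scheme via tree contrasts

**Paths.** A *state* is a pair $e=(a,\ell)$ with $a\in\ell$. There is a *transition* from $(a,\ell)$ to $(a',\ell')$ if $a'\in\ell$, $a'\ne a$ and $\ell'\ne\ell$. A *path* $\gamma$ is a sequence of states joined by $|\gamma|\ge0$ transitions. Its last row is denoted by $a(\gamma)$. Weights on transitions extend to paths by multiplication.

Define permutation matrices by $(P_{a\ell}f)(i)=f(\sigma_{a\ell}(i))$. Assign $P_{a\ell}P_{a'\ell}^{\rm T}$ to the transition above, and let $P_\gamma$ be the product along $\gamma$. Then $(P_\gamma f)(i)$ is the value of $f$ at the end of the lifted path started at index $i$.

A *flow* consists of a root row $a_0$ and weights $\alpha(e,e')=\alpha(e,a')\ge0$ that depend on $e'$ only through its row. We require $\sum_{a'}\alpha(e,a')=1$ at every state reachable with positive weight from a state of $a_0$, including those $t$ states themselves.

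A *gauge* is a nonnegative matrix $\pi$ supported on transitions, with row sums at most some $\rho<1$. The *volume* of a path is $V(\gamma)=1/\pi(\gamma)$, and paths with $\pi(\gamma)=0$ are omitted. Each transition multiplies the volume by a factor between $1/\rho$ and $C$.

A *class* $\mathcal C$ consists of all paths with given first and last states and a given number of uses of each transition. Its paths have a common volume $V_{\mathcal C}$, and $|\mathcal C|\le V_{\mathcal C}$. There are at most $C(1+\log V)^C$ classes of volume at most $V$. Write $P_{\mathcal C}=\sum_{\gamma\in\mathcal C}P_\gamma$.

**The score.** Fix $p\in(p_*,2)$ and $0<\epsilon<(2/p-1)/3$. If $p_*<4/3$, choose them so that $3-4/p+10\epsilon<0$. Lemma 8 provides a flow and a gauge with
$$\alpha(\gamma)\le CV(\gamma)^{-1/p}.\tag{3}$$
Let $J=I_k-\mathbf 1\mathbf 1^{\rm T}/k$, and let $y_a$ be the restriction of $y$ to stratum $a$. Define a $k\times n$ matrix $W$ by
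$$Wy=\sum_\gamma c_\gamma P_\gamma Jy_{a(\gamma)},\qquad c_\gamma=\begin{cases}1/t,&|\gamma|=0,\\(-1)^{|\gamma|}\alpha(\gamma)/(t-1),&|\gamma|\ge1.\end{cases}\tag{4}$$
The sum is over paths starting at a state of $a_0$, grouped by class. Lemma 11 shows that it converges and that $WX=0$ for typical designs.

Let $\Omega$ have rows $\omega_i^{\rm T}=(d_i,y_i)$, and put
$$G=W^{\rm T}W,\qquad \Psi=\Omega^{\rm T}G\Omega/k.$$
The score $\Psi_{dy}-\theta_0\Psi_{dd}=d^{\rm T}Gu/k$ does not involve $g_0$.

**Blocks.** The matrix $G$ is a sum over pairs $(\gamma,\gamma')$. For such a pair put $U=\{V(\gamma)V(\gamma')\}^{1/2}$. Traverse $\gamma$ backwards and then $\gamma'$ forwards, multiplying the factors $1/\pi$. Cut immediately before and after the transition at which this product first reaches $U$. No cut is made if both paths have length zero. The two paths now form at most four pieces.

A *block* $b$ specifies which path is cut and the class of each piece. The position of the cut depends only on these data, so a block is a Cartesian product of classes. The values $U_b=U$ and $c_b=c_\gamma c_{\gamma'}$ are constant on it. Splitting the matrix product after the cut transition gives
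$$\Psi=\sum_b\frac{c_b}{k}(A_bJ\Omega_{a_b})^{\rm T}(B_bJ\Omega_{a'_b}).\tag{5}$$
Here $a_b,a_b'$ are the terminal strata. Each of $A_b,B_b$ is a product of at most three matrices $P_{\mathcal C}$ or $P_{\mathcal C}^{\rm T}$, whose volumes have product at most $CU_b$. Hence $A_b$ and $B_b$ are sums of $|A_b|,|B_b|\le CU_b$ permutation matrices. The count of classes also gives
$$\sum_bU_b^{-\delta}<\infty\quad\text{for every }\delta>0.\tag{6}$$

**Clusters.** For block $b$, draw a *centre* $(i,i')$ uniformly from $[k]^2$. A *left draw* picks a summand $P$ of $A_b$ uniformly and returns
$$\frac{|A_b|}{\sqrt2\,U_b}\{(P\Omega_{a_b})_i-(P\Omega_{a_b})_{i'}\},$$
viewed as a column vector. This reads two rows. A *right draw* uses $B_b$ and $a'_b$ in the same way. A *batch of order $j$* consists of $2^j$ fresh draws on each side at the same centre. Denote its two averages by $\bar\xi$ and $\bar\xi'$.

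Let $j_b=\lceil\log_2U_b\rceil$ and $\tau_j=U_b^\epsilon2^{-j/2}$. Consider test batches of orders $0,\dots,j_b-1$. Let $T$ be the first order $j$ at which $\|\bar\xi\|+\|\bar\xi'\|>2\tau_j$, and let $T=j_b$ if there is none. Using one further batch of order $j$, define
$$Z_{bj}=\mathbf 1\{T=j\}\,\bar\xi\,\bar\xi'^{\rm T},\qquad 0\le j\le j_b.\tag{7}$$
Only test batches of order at most $j$ are needed, so $Z_{bj}$ reads at most $12\cdot2^j$ rows.

---

**Algorithm 1** Cluster subsampling for PLMs

If $p_*<4/3$ or $r\le\sqrt n$, set $U_0=r^{1-2\epsilon}$ and omit Step 2. Otherwise set $U_0=(n/r)^{1-2\epsilon}$.

**Step 1:** Let $c_0^{-1}=24\sum_b(j_b+1)U_b^{-\epsilon}$. For each block with $U_b\le U_0$ and each $j\le j_b$, generate
$$N_{bj}=\lfloor c_0rU_b^{-\epsilon}2^{-j}\rfloor$$
copies of $Z_{bj}$, with independent centres and draws. Let $\bar Z_{bj}$ be their average, and set $\hat\Psi=\sum_{b,j}c_bU_b^2\bar Z_{bj}$.

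**Step 2:** Let $G^>$ be the part of $G$ from blocks with $U_b>U_0$. Draw two independent uniform samples $(i_l)$ and $(i'_l)$ with replacement, each of size $r'=\lfloor r/4\rfloor$. Add to $\hat\Psi$ the matrix
$$\frac{n^2}{kr'^2}\sum_{l,l'}G^>_{i_li'_{l'}}\,\omega_{i_l}\omega_{i'_{l'}}^{\rm T}.$$

**Step 3:** Return $\hat\theta=\hat\Psi_{dy}/\hat\Psi_{dd}$, truncated to $[-2,2]$. Return zero if the denominator vanishes.

---

Each of the first two steps reads at most $r/2$ rows. Since $N_{bj}\ge\lfloor c_0r^\epsilon/2\rfloor$, all sample sizes are at least two once $r$ exceeds a constant. For smaller $r$ we return zero.

The rows can all be selected before any treatment or response is seen. In Step 1, each is located by $O(\log r)$ moves between rows that share a level. With an index on each factor, this step needs no pass over the data.

We impose the following conditions.

**(A.2)** $|\theta_0|\le1$, and $|m_0(x_i)|,|g_0(x_i)|\le1$ for all $i$.

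**(A.3)** The pairs $(u_i,v_i)$ are independent, with $\mathbb Ev_i=0$, $\mathbb E[u_i|v_i]=0$, $\mathbb Ev_i^2\ge1$, $\mathbb E[u_i^2|v_i]\ge1$ and $\mathbb E\exp\{(u_i^2+v_i^2)/16\}\le2$.

Assumption (A.2) allows the fixed effects to depend arbitrarily on the design, and it imposes no sparsity or smoothness. Assumption (A.3) allows heteroscedasticity. No rate of nuisance estimation is assumed.

**Theorem 2** *Under (A.1)–(A.3), for typical designs and all $1\le r\le n$,*
$$\mathbb E(\hat\theta-\theta_0)^2\le Cr^{-1}\bar r^{\,(3-4/p+10\epsilon)_+}.$$
*In particular, the risk is at most $C/r$ if $p_*<4/3$.*

For inference, put $\zeta_{bj}(\theta)=c_bU_b^2\{(Z_{bj})_{dy}-\theta(Z_{bj})_{dd}\}$. Let $\hat s_{bj}^2$ be the sample variance of the $N_{bj}$ values of $\zeta_{bj}(\hat\theta)$, and let $\hat\sigma^2=r\sum_{b,j}\hat s_{bj}^2/N_{bj}$.

**Theorem 3** *Under (A.1)–(A.3), if $p_*<4/3$, $r\to\infty$ and $r/n\to0$, then along typical designs*
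$$\sqrt r\,\hat\Psi_{dd}(\hat\theta-\theta_0)/\hat\sigma\longrightarrow N(0,1)$$
*in distribution, over the randomness of both the errors and the subsample.*

The size $r$ may grow arbitrarily slowly, although the number of nuisance parameters is proportional to $n$.

### 3.2 Optimal subsampling rates

Define
$$R(X,r)=\inf\sup\mathbb E(\tilde\theta-\theta_0)^2.$$
The infimum is over all schemes of size $r$, with output $\tilde\theta$. The supremum is over all models (1) satisfying (A.2)–(A.3). The following theorem is the main result.

**Theorem 4** *Under (A.1), for every $\delta>0$, typical designs satisfy, for all $1\le r\le n$,*
$$\frac cr\max\{1,\ n^{-\delta}\bar r^{\,\beta}\}\le R(X,r)\le\frac Cr\,\bar r^{\,\beta+\delta}.$$
*If $p_*<4/3$, then $c/r\le R(X,r)\le C/r$.*

To see where $4/3$ comes from, consider a block of size $U$. Estimating it costs variance about $U^{3-4/p}$ per row read, and these costs are summable when $p<4/3$. The lower bound shows that the absence of an $\ell^p$ contrast allows confounding to be spread over distant pairs of rows. No small subsample contains enough of those pairs to detect it.

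**Corollary 5** *Under (A.1), suppose every level of factor $j$ has $s_j$ rows, and put*
$$\Sigma=\sum_{j=1}^t\frac1{1+(s_j-1)^{1/3}}.$$
*For typical designs, $R(X,r)\asymp1/r$ if $\Sigma<1$. If $\Sigma>1$ and $n^a\le r\le n^{1-a}$ for a fixed $a>0$, then $rR(X,r)$ grows at least as a positive power of $n$. If all $s_j=s$, then*
$$\beta=\left[\frac{3\log(t-1)-\log(s-1)}{\log(t-1)+\log(s-1)}\right]_+.$$

With equal level sizes, the full data give the root-$n$ rate as soon as $s>t$. Subsampling nevertheless loses a polynomial factor throughout $t<s<1+(t-1)^3$.

Table 1: The exponent $\beta$ for three factors with $s$ rows per level.

| $s$ | 4 | 5 | 6 | 7 | 8 | $\ge9$ |
|---|---|---|---|---|---|---|
| $\beta$ | 0.547 | 0.333 | 0.204 | 0.116 | 0.051 | 0 |

We next consider two-step schemes that assign a probability to each row.

**Theorem 6** *Assume (A.1). Draw $r_0$ pilot rows uniformly with replacement, and use them to choose a function $\varphi$ with values in $[1,L]$. Then draw $r$ rows with replacement, with probabilities proportional to $\varphi(x_i,d_i,y_i)$. For large $n$, every estimator based on the design and these rows has maximal risk over (A.2)–(A.3) at least*
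$$\frac c{\log^2n}\min\Big\{1,\frac n{(r_0+Lr)^2}\Big\}.$$

With bounded pilot estimates and a fixed truncation threshold, the probabilities of Shao et al. (2025) have this form with $L=O(\log n)$, outside an event of vanishing probability. Their normalizing constant cancels from the estimator. Since $\min(1,n/r^2)=\bar r/r$, such schemes with $r_0=O(r)$ correspond at best to the exponent $\beta=1$. By Proposition 1, the optimal exponent is always strictly smaller.

## 4. Subsampling estimation for PLIVMs

When the treatment is endogenous, suppose that reading a row also reveals an instrument $z_i$, and that
$$y_i=\theta_0d_i+g_0(x_i)+u_i,\qquad d_i=\lambda_0z_i+f_0(x_i)+v_i,\qquad z_i=h_0(x_i)+\nu_i.\tag{8}$$
Here $g_0$ and $f_0$ are additive as in (1), and $h_0$ is unrestricted in the same way as $m_0$.

**(A.4)** $|\theta_0|\le1$, $1/2\le|\lambda_0|\le1$, and the values of $g_0,f_0,h_0$ lie in $[-1,1]$. The triples $(u_i,v_i,\nu_i)$ are independent, with $\mathbb E\nu_i=0$, $\mathbb E[(u_i,v_i)|\nu_i]=0$, $\mathbb E\nu_i^2\ge1$, $\mathbb E[u_i^2|\nu_i]\ge1$ and $\mathbb E\exp\{(u_i^2+v_i^2+\nu_i^2)/16\}\le2$.

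The errors $u_i$ and $v_i$ may be correlated. Run Algorithm 1 with $\omega_i^{\rm T}=(z_i,d_i,y_i)$, replacing the entries $dy$ and $dd$ by $zy$ and $zd$ throughout.

**Theorem 7** *Under (A.1), Theorems 2–4 hold for model (8), with (A.4) in place of (A.2)–(A.3) and with these replacements.*

## 5. Conclusions

For random lifts with additive fixed effects, root-$r$ inference does not require a subsample that can learn the nuisance function. Whether it is possible depends on how fast a contrast can decay in the design, and the same quantity gives the minimax exponent when it is not.

Several questions remain. 1) The factors $n^{o(1)}$ are not determined for $p_*\ge4/3$, so we do not know whether the exact order $1/r$ holds at $p_*=4/3$. 2) The proofs use a fixed, known template and do not cover arbitrary observed designs. 3) The constants have not been optimized, and we have not studied finite-sample performance. 4) The lower bounds count reads of both treatment and response. They do not apply when all treatments are available at no cost.

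## Appendix

Appendix A1 states two published results. Appendix A2 contains the proofs.

## Appendix A1. A review of random permutation matrices

Let $\lambda$ be the left regular representation of a finitely generated free group.

**Strong convergence** (Bordenave and Collins, 2019, Theorem 3). Fix a noncommutative polynomial with complex coefficients in the generators and their inverses. Substitute independent uniform $k\times k$ permutation matrices and restrict to $\mathbf 1^\perp$. As $k\to\infty$, the operator norm converges in probability to the norm of the same polynomial under $\lambda$.

**Haagerup's inequality** (Haagerup, 1979, Lemma 1.4). If $f$ is supported on reduced words of length $L$, then $\|\sum_gf(g)\lambda(g)\|\le(L+1)\|f\|_2$.

## Appendix A2. Proofs of Theorems

Write $p'=p/(p-1)$, and write $[\alpha^p]$ for the matrix with entries $\alpha(e,e')^p$. A *splitting rule* is a positive weight $\kappa$ on transitions such that
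$$\sum_{\ell'\ne\ell}\kappa\{(a,\ell),(a',\ell')\}=1$$
for every $a'\in\ell\setminus\{a\}$.

**Lemma 8** *If $p>p_*$, there are a flow and a gauge satisfying (3). If $1<p<p_*$, there are a splitting rule and a gauge, positive on all transitions, with $\kappa(\gamma)\le CV(\gamma)^{-1/p'}$.*

**Proof of Lemma 8 and Proposition 1.** Let a nonnegative matrix $A$ have spectral radius below $\rho<1$. Then $f=\sum_j(A/\rho)^j\mathbf 1$ is positive and $Af\le\rho f$. Thus $A(e,e')f(e')/f(e)$ is a gauge whose path weights are within constant factors of those of $A$. It therefore suffices to make the spectral radius of $[\alpha^p]$, or of $[\kappa^{p'}]$, less than one.

A flow defines a contrast on $\mathbb T$: put $1$ at a copy of the root and $(-1)^{|\gamma|}\alpha(\gamma)$ at the row reached by $\gamma$. This contrast lies in $\ell^p$ if $[\alpha^p]$ has spectral radius below one.

If $t=2$, take $\alpha\{(a,\ell),a'\}=1/(|\ell|-1)$, which is a stochastic matrix. By (A.1), the template is not a cycle, so every path of length $M$ crosses a level with at least three rows. The row sums of $[\alpha^p]^M$ are thus at most $2^{1-p}$. This proves $p_*=1$ and the lemma for $t=2$.

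Now let $t\ge3$ and $p>1$. For a nonnegative vector $D$ on states, define
$$h(a,\ell)=\Big\{\sum_{\ell'\ni a,\ \ell'\ne\ell}D(a,\ell')^{1-p}\Big\}^{-1/(p-1)},\qquad \Phi D(a,\ell)=\sum_{a'\in\ell\setminus\{a\}}h(a',\ell),$$
with $h=0$ if one of the entries involved is zero. The map $\Phi$ is continuous. For $\eta>0$, Brouwer's theorem gives a positive probability vector $D_\eta$ and a number $\lambda_\eta$ with $\Phi D_\eta+\eta\mathbf 1=\lambda_\eta D_\eta$. Either some $\lambda_\eta<1$, or we may take a subsequential limit as $\eta\to0$. Hence one of the following cases holds. Write $e=(a,\ell)$ and $e'=(a',\ell')$.

*Case 1: $\Phi D\le\lambda D$ for some $D>0$ and $\lambda<1$.* The weights $\kappa(e,e')=\{h(a',\ell)/D(e')\}^{p-1}$ form a splitting rule, and
$$\sum_{e'}\kappa(e,e')^{p'}D(e')=\sum_{a'}h(a',\ell)\le\lambda D(e).$$
So $[\kappa^{p'}]$ has spectral radius below one.

The value of a contrast $w$ at a row is minus the sum of its values at the other rows of any one of its levels. Substituting repeatedly, starting from any state at a row $o$, gives
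$$w(o)=\sum_{|\gamma|=j}(-1)^j\kappa(\gamma)\,w(\text{end of }\gamma).\tag{9}$$
Each row ends at most $t$ of these paths. If $w\in\ell^p$, Hölder's inequality shows that the right side tends to zero. Thus no nonzero $\ell^p$ contrast exists.

*Case 2: $\Phi D=\lambda D$ for some nonzero $D\ge0$ and $\lambda\ge1$.* Put $\alpha(e,a')=h(a',\ell)/\{\lambda D(e)\}$ if $D(e)>0$, and zero otherwise. On the support of $D$, these weights sum to one over $a'$, and transitions of positive weight stay in the support. Summing over such transitions,
$$\sum_{e'}\alpha(e,e')^pD(e')^{1-p}=\lambda^{1-p}D(e)^{1-p}.$$
So on the support, $[\alpha^p]$ is diagonally similar to $\lambda^{1-p}$ times a stochastic matrix. Since $t\ge3$, each row of that matrix has at least two positive entries, and all entries are below one. It follows that $[\alpha^{p_1}]$ has spectral radius below one for every $p_1>p$.

In particular, some weight lies strictly between zero and one. Hence some level $\ell$ contains two rows $a',a''$ with $h(a',\ell),h(a'',\ell)>0$. Then $D(a',\ell)\ge h(a'',\ell)/\lambda>0$, so all states of $a'$ lie in the support. Taking $a_0=a'$ gives a flow, and $p_*\le p$.

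If $p<p_*$, Case 2 is impossible, so Case 1 holds. If $p>p_*$, Case 1 is impossible at any $p_0\in(p_*,p)$, and Case 2 at $p_0$ supplies the flow. This proves the lemma.

To prove $p_*<2$, take $p=2$ and $D=D_\eta$. The numbers $h(a,\ell)/\{h(a,\ell)+D(a,\ell)\}$ sum to one over the levels of each row. Since $\Phi D\le\lambda_\eta D$, they sum to at most $\max(1,\lambda_\eta)$ over the rows of each level. Thus $\lambda_\eta\ge M/M'>1$ for every $\eta$, and Case 2 holds with $\lambda>1$. The spectral radius of $[\alpha^2]$ is then below one. By continuity, so is that of $[\alpha^p]$ for some $p<2$.

Finally, suppose the level sizes are $s_j$. Let $R_j=\{1+(s_j-1)^{p-1}\}^{-1}$, and set $D=R_j^{-1/(p-1)}$ on the states of factor $j$. On these states,
$$\frac{\Phi D}{D}=\Big(\frac{1-R_j}{\sum_lR_l-R_j}\Big)^{1/(p-1)}.$$
As $p$ goes from $1$ to $2$, the sum $\sum_lR_l$ decreases strictly from $t/2$ to $M'/M$. Case 1 holds while the sum exceeds one, and Case 2 holds when it equals one. This proves (2) for $t\ge3$. For $t=2$, the solution of (2) is $1$. ∎

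**Lemma 9** *Fix a gauge and $\epsilon>0$. For typical designs, $\|P_{\mathcal C}J\|\le CV_{\mathcal C}^{1/2+\epsilon}$ for every class $\mathcal C$.*

**Proof of Lemma 9.** Attach a phase $\phi_{ee'}$ to each transition. Let $B(\phi)$ be the block matrix with blocks $\pi(e,e')^{1/2}e^{\mathrm i\phi_{ee'}}P_{ee'}J$, where $P_{ee'}$ is the matrix of the transition. Note that $J$ commutes with every permutation matrix.

Paths of length $L$ with given end states correspond to distinct reduced words of length $2L$ in the $P_{a\ell}$, and their $\pi$-weights sum to at most one. By Appendix A1, every block of $B(\phi)^L$ has norm at most $2L+1+o_P(1)$. The blocks are Lipschitz in $\phi$, uniformly in $k$. A finite net therefore gives
$$\sup_\phi\|B(\phi)^L\|\le Mt(2L+2)$$
for typical designs. Choose $L$ so that the right side is at most $\rho^{-\epsilon L}$. Submultiplicativity yields $\sup_\phi\|B(\phi)^j\|\le C\rho^{-\epsilon j}$ for all $j$.

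For a class of length $j\ge1$, the matrix $V_{\mathcal C}^{-1/2}P_{\mathcal C}J$ is a Fourier coefficient of a block of $B(\phi)^j$. Since $\rho^{-j}\le V_{\mathcal C}$, the bound follows. The case $j=0$ is trivial. ∎

**Lemma 10** *Fix a gauge and $\epsilon>0$. For typical designs, any two rows, equal or not, are joined by at most $(\log n)^C$ lifted paths of volume at most $n^{1-\epsilon}$.*

**Proof of Lemma 10.** Fix one or two vertices of the lift, and a family of template walks from them of total length $T\le k/2$. Reveal the lifted walks one edge at a time: all first steps, then all second steps, and so on. Call a new edge *closing* if it ends at a vertex already seen. Its endpoint is uniform over at least $k-T$ vertices, so
$$\mathbb P(\text{at least }K\text{ closing edges})\le(CT^2/k)^K.\tag{10}$$

First apply (10) with $K=2$ to all nonbacktracking walks of length at most $c\log n$ from one vertex. Choose $c$ so that $T\le k^{1/5}$. By a union bound, for typical designs these walks trace at most one cycle, whatever the starting vertex. The universal cover of a connected graph with one cycle is a line with trees attached. Hence at most two nonbacktracking walks of any given length up to $c\log n$ join two given vertices.

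Every path in the lemma splits into two pieces of volume at most $Cn^{(1-\epsilon)/2}$. The number of paths of volume at most $V$ is at most $V\sum_\gamma\pi(\gamma)\le CV$. Given two rows, reveal all possible first pieces from one and all reversed second pieces from the other. Here $T\le Cn^{(1-\epsilon)/2}\log n$. Take $K>3/\epsilon$ in (10) and a union bound over pairs of rows. For typical designs, each revealed graph consists of at most two rooted trees of depth $O(\log n)$ and fewer than $K$ closing edges.

A nonbacktracking walk between the roots cannot enter a pendant subtree. It therefore stays on the roots and the tree paths leading to the closing edges, which contain $O(\log n)$ vertices. Our walks have length $O(\log n)$. Specify the length and the positions at the $O(1)$ multiples of $\lfloor c\log n\rfloor$. There are at most $(\log n)^C$ choices, and at most two ways to fill each gap. Each walk comes from at most $t$ paths. ∎

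**Lemma 11** *For typical designs, the series (4) and (5) converge absolutely, $WX=0$, $\|G\|\le C$ and $\operatorname{tr}G\ge k/4$. Moreover,*
$$|c_b|\le CU_b^{-2/p},\qquad \|A_bJ\|+\|B_bJ\|\le CU_b^{1/2+\epsilon},\qquad\|G^>\|\le CU_0^{1-2/p+3\epsilon}.\tag{11}$$

**Proof of Lemma 11.** By (3) and Lemma 9, a class contributes at most $CV_{\mathcal C}^{1/2+\epsilon-1/p}$ to $\|W\|$, and these terms are summable. The same two results give the first two bounds in (11). With (6), they give the third bound and the convergence of (5).

An additive vector has the form $g_a=\sum_{\ell\ni a}P_{a\ell}\eta_\ell$ with $\eta_\ell\in\mathbb R^k$. Apply the terms of (4) of length at most $j$ to $g$. Since $\sum_{a'}\alpha(e,a')=1$, induction on $j$ shows that the result is
$$(-1)^j\sum_{|\gamma|=j}\alpha(\gamma)P_\gamma JP_{a(\gamma)\ell(\gamma)}\eta_{\ell(\gamma)},$$
where $(a(\gamma),\ell(\gamma))$ is the last state of $\gamma$. This tends to zero by the same summability. Hence $WX=0$.

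Choose a constant $L$ such that the classes of length above $L$ contribute at most $1/4$ to $\|W\|$. Write the sum of the other classes as $J\widetilde W$, where $\|\widetilde W\|\le C$. The entry of $\widetilde W$ in position $(i,(a_0,i))$ equals one unless a lifted path of length between $1$ and $L$ returns to $(a_0,i)$. By (10), the expected number of such $i$ is $O(1)$. Thus, for typical designs,
$$\|J\widetilde W\|_F^2\ge\|\widetilde W\|_F^2-\|\widetilde W\|^2\ge k-o(k).$$
It follows that $\|W\|_F\ge\|J\widetilde W\|_F-\sqrt k/4\ge\sqrt k/2$. ∎

**Lemma 12** *Given the data, $c_bU_b^2\sum_jZ_{bj}$ is unbiased for the $b$th term of (5). For typical designs, $\mathbb E\|Z_{bj}\|_F^4\le C$ and*
$$2^j\,\mathbb E\|Z_{bj}\|_F^2\le CU_b^{-1+4\epsilon}.$$

**Proof of Lemma 12.** Write $U=U_b$. Let $f$ and $f'$ be the means of a left and a right draw, given the data and the centre. The last batch in (7) is fresh, so the conditional means of the $Z_{bj}$ sum to $ff'^{\rm T}$. Averaging over the centre gives
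$$k^{-1}U^{-2}(A_bJ\Omega_{a_b})^{\rm T}(B_bJ\Omega_{a_b'}),$$
which proves unbiasedness. Put $Y=\|f\|+\|f'\|$. The same calculation and (11) give $\mathbb EY^2\le CU^{-1+2\epsilon}$.

By (A.2)–(A.3), the draws have uniformly bounded moments of every order. This gives the fourth moment bound.

Let $\mathcal E$ be the event that $Y\le\tau_0$ and that each batch used for $Z_{bj}$ satisfies $\|\bar\xi-f\|+\|\bar\xi'-f'\|\le\tau_l$, where $l$ is its order. The Marcinkiewicz–Zygmund inequality, applied conditionally, gives $\mathbb E\|\bar\xi-f\|^\mu\le C_\mu2^{-l\mu/2}$ for every $\mu\ge2$. Hence, for large $\mu$,
$$\mathbb P(\mathcal E^c)\le C_\mu(j_b+2)U^{-\epsilon\mu}\le CU^{-4}.$$
By Cauchy–Schwarz and $2^j\le2U$, the event $\mathcal E^c$ contributes at most $C/U$ to $2^j\mathbb E\|Z_{bj}\|_F^2$.

On $\mathcal E\cap\{T=j\}$ we have $Y\le5\tau_j$. For $j\ge1$, this holds because the previous test did not stop, so that $Y\le3\tau_{j-1}$. Thus $\|Z_{bj}\|_F\le36\tau_j^2$.

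If $j<j_b$, stopping also forces $Y>\tau_j$. By Markov's inequality, the contribution of $\mathcal E$ is then at most $C2^j\tau_j^2\mathbb EY^2\le CU^{-1+4\epsilon}$. If $j=j_b$, it is at most $C2^j\tau_j^4\le CU^{-1+4\epsilon}$. ∎

**Proof of Theorem 2.** We may assume that $r$ exceeds a constant. By Lemma 12, (11) and (6), the expected conditional variance of Step 1 is at most
$$\sum_{b,j}\frac{c_b^2U_b^4\,\mathbb E\|Z_{bj}\|_F^2}{N_{bj}}\le\frac Cr\sum_{U_b\le U_0}U_b^{3-4/p+6\epsilon}\le\frac CrU_0^{(3-4/p+7\epsilon)_+}.\tag{12}$$

If Step 2 is omitted, the neglected part of $\Psi$ has mean square at most
$$C\|G^>\|^2\le Cr^{2-4/p+10\epsilon}.\tag{13}$$

If Step 2 is used, it is an unbiased two-sample U-statistic for that part. By Hoeffding's decomposition and the symmetry of $G^>$, its expected conditional variance is at most
$$\frac C{rn}\sum_i\mathbb E\big[\|\omega_i\|^2\|(G^>\Omega)_i\|^2\big]+\frac C{r^2}\|G^>\|_F^2.$$
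The rows are independent with bounded fourth moments. By Cauchy–Schwarz, the $i$th expectation is at most $C\|(G^>\mathbb E\Omega)_i\|^2+C\sum_l(G^>_{il})^2$. The variance is therefore at most
$$C\|G^>\|^2\Big(\frac1r+\frac n{r^2}\Big)\le\frac Cr\Big(\frac nr\Big)^{3-4/p+10\epsilon}.$$
In all cases,
$$\mathbb E\|\hat\Psi-\Psi\|_F^2\le Cr^{-1}\bar r^{\,(3-4/p+10\epsilon)_+}.\tag{14}$$

Given $d$, the $u_i$ are independent and centred. Bounding fourth moments as above gives
$$\mathbb E(\Psi_{dy}-\theta_0\Psi_{dd})^2=k^{-2}\sum_i\mathbb E[(Gd)_i^2u_i^2]\le C/n.\tag{15}$$
Since $G$ is positive semidefinite, $\mathbb E\Psi_{dd}\ge\operatorname{tr}G/k\ge1/4$. Also,
$$\operatorname{Var}\Psi_{dd}\le C(\|G\,\mathbb Ed\|^2+\|G\|_F^2)/k^2\le C/n.$$
By Chebyshev's inequality, $\mathbb P(\hat\Psi_{dd}<1/8)$ is at most a constant times the right side of (14). On that event the error is at most $3$. Off it, $|\hat\theta-\theta_0|\le8|\hat\Psi_{dy}-\theta_0\hat\Psi_{dd}|$. Now (14) and (15) complete the proof. ∎

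**Proof of Theorem 3.** Given the data, $\hat\Psi_{dy}-\theta_0\hat\Psi_{dd}$ is a sum of independent sample means of the $\zeta_{bj}(\theta_0)$. By (13), (15) and $r/n\to0$, its conditional mean is $o_P(r^{-1/2})$. Let $\sigma_r^2/r$ be its conditional variance.

As in (12), the blocks with $U_b>K$ contribute at most $CK^{-\epsilon}$ to $\mathbb E\sigma_r^2$. Since $|\hat\theta|\le2$, the same bound holds for their contribution to $\mathbb E\hat\sigma^2$.

For fixed $K$, finitely many pairs $(b,j)$ remain. They have $N_{bj}\asymp r$ and bounded fourth moments. After scaling by $\sqrt r$, their Lyapunov sum is $O_P(1/r)$. Their sample covariance matrices are consistent, and $\hat\theta-\theta_0=o_P(1)$. Letting $K\to\infty$ shows that the conditional Lindeberg condition holds in probability and that $\hat\sigma^2-\sigma_r^2=o_P(1)$.

It remains to bound $\sigma_r^2$ from below. For a block with $U_b=1$,
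$$\zeta_{b0}(\theta_0)=(d_i-d_{i'})(e_i-e_{i'})/(2t^2),\qquad e_i=g_0(x_i)+u_i,$$
where $i,i'$ are uniform in stratum $a_0$. Its conditional variance is half the average squared difference of two copies, an average over $k^4$ quadruples of rows. For distinct indices, conditioning on everything except $u_i$ and using (A.3) shows that each term has mean at least $c$. Terms with disjoint indices are independent, so the average has variance $O(1/k)$.

Thus $\sigma_r^2\ge c$ with probability tending to one. The conditional central limit theorem and Slutsky's theorem finish the proof, since truncation occurs with vanishing probability. ∎

For the lower bounds, let $F_{SS}$ denote the principal submatrix of $F$ on a set $S$ of rows.

**Lemma 13** *Let $F$ be an $n\times n$ matrix such that $Fw=w$ whenever $X^{\rm T}w=0$. Put*
$$\Lambda=1+\|F\|^2+\max_{|S|\le r}\|F_{SS}\|_F^2,\qquad \theta_1=\frac1{24\sqrt\Lambda\,\log n}.$$
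*There are two priors for model (1), with $\theta_0=0$ and $\theta_0=\theta_1$, that give probability $1-o(1)$ to (A.2)–(A.3). Under them, the observations of any scheme of size $r$ have total variation distance $O((\log n)^{-1/2})$. Consequently, for large $n$,*
$$R(X,r)\ge c/(\Lambda\log^2n).$$
*For a scheme whose set $S$ is independent of the data, the same conclusions hold for that scheme with $\mathbb E\|F_{SS}\|_F^2$ in place of the maximum.*

**Proof of Lemma 13.** *The priors.* Let $\Pi$ be the projection onto the column space of $X$. The hypothesis says that $(I-F)\Pi=I-F$. Put $\tau^2=1/(6\log n)$ and $\varsigma^2=1+\tau^2$.

Under both priors, the nuisance vectors $m$ and $g$ are jointly Gaussian and centred, with covariances $\tau^2I$ and $\tau^2\Pi$. The errors $u$ and $v$ are independent of each other and of $(m,g)$, and $v\sim N(0,I)$. Under the first prior, $m$ and $g$ are independent and $u\sim N(0,I)$. Under the second,
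$$\mathbb E[mg^{\rm T}]=-\theta_1\varsigma^2(I-F),\qquad u\sim N\{0,(1+\theta_1^2\varsigma^2)I\}.$$
This joint law exists because $(I-F)\Pi=I-F$ and $\theta_1\varsigma^2\|I-F\|\le\tau^2$. Both error laws satisfy (A.3), and (A.2) fails with probability $O(n^{-2})$.

Computing covariances shows that $(d/\varsigma,y)$ has the law of $Z+(0,g')$, where $g'\sim N(0,\tau^2\Pi)$ is independent of $Z$. Under the first prior $Z\sim N(0,I_{2n})$. Under the second, $Z\sim N(0,I_{2n}+\Delta)$, where
$$\Delta=\begin{pmatrix}0&\theta_1\varsigma F\\ \theta_1\varsigma F^{\rm T}&\theta_1^2\varsigma^2(F+F^{\rm T})\end{pmatrix},\qquad\|\Delta\|\le\frac12.$$

*The likelihood ratio.* Condition on $g'$ and on the randomization of the scheme. The scheme then reads coordinates of $Z$ by a deterministic adaptive rule. Let $Z_S$ and $\Delta_S$ be the restrictions to the coordinates read. Each index is determined by earlier values, so the log likelihood ratio of the first law to the second is
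$$\tfrac12\log\det(I+\Delta_S)+\tfrac12Z_S^{\rm T}\{(I+\Delta_S)^{-1}-I\}Z_S.$$
For $|x|\le1/2$ we have $\log(1+x)\le x$ and $(1+x)^{-1}-1\le-x+2x^2$. The log likelihood ratio is therefore at most
$$\tfrac12(\operatorname{tr}\Delta_S-Z_S^{\rm T}\Delta_SZ_S)+\|\Delta_SZ_S\|^2.$$
Under the first law, every newly read coordinate is an independent standard normal variable. Revealing coordinates one at a time shows that the first term has mean zero.

For each $j\in[2n]$, let $Y_j=\sum_l\Delta_{jl}Z_l$ and $Q_j=\sum_l\Delta_{jl}^2\le1/4$, with sums over the coordinates read. The exponential martingale gives $\mathbb E\exp(xY_j-x^2Q_j/2)=1$ for all real $x$. Integrating over $x\sim N(0,n^2)$, as in de la Peña et al. (2004), yields
$$\mathbb E\exp\frac{Y_j^2}{2(Q_j+n^{-2})}\le n,\qquad\text{hence}\qquad\mathbb E\max_j\frac{Y_j^2}{Q_j+n^{-2}}\le2\log(2n^2).$$

Summing over the coordinates read, $\sum_jY_j^2=\|\Delta_SZ_S\|^2$ and $\sum_jQ_j\le C\theta_1^2\|F_{SS}\|_F^2$. So the Kullback–Leibler divergence is at most
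$$C(\theta_1^2\Lambda+1/n)\log n\le C/\log n.$$
If $S$ is independent of the data, apply this bound conditionally on $S$ and average. Pinsker's inequality bounds the total variation distance. Applying it to the test $\mathbf 1\{\tilde\theta>\theta_1/2\}$ gives the risk bound. ∎

**Proof of Theorem 4.** The upper bounds follow from Theorem 2, with $p$ close to $p_*$ and $\epsilon$ small.

For the bound $c/r$, take $m_0=g_0=0$, independent standard normal errors, and $\theta_0\in\{0,r^{-1/2}\}$. The rows are identically distributed, and any $r$ reads have Kullback–Leibler divergence at most $1/2$.

It remains to treat $p_*>4/3$. Fix $p\in(4/3,p_*)$ and a small $\epsilon>0$, and take the splitting rule and gauge of Lemma 8. Let $V_0=2\bar r^{\,2-2\epsilon}\le2n^{1-\epsilon}$.

*Construction of $F$.* For each template row $a$, consider the paths starting at its state in the first factor. Stop each path when its volume first reaches $V_0$, and call the resulting set $\Gamma_a$. Its paths have volume between $V_0$ and $CV_0$. None is a prefix of another, so their $\pi$-weights sum to at most one and $|\Gamma_a|\le CV_0$. Define
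$$(F_0y)_a=\sum_{\gamma\in\Gamma_a}(-1)^{|\gamma|}\kappa(\gamma)P_\gamma y_{a(\gamma)}.$$
The substitution that gave (9), stopped at $\Gamma_a$, shows that $F_0w=w$ whenever $X^{\rm T}w=0$.

Let $H$ replace each entry of a vector by its stratum mean. Averaging over the copies of a level shows that $X^{\rm T}w=0$ implies $X^{\rm T}Hw=0$. Hence
$$F=H+F_0(I-H)$$
satisfies the hypothesis of Lemma 13.

*Norm bounds.* Let $N_{ij}$ count the lifts of paths in $\bigcup_a\Gamma_a$ from row $i$ to row $j$. Then $|(F_0)_{ij}|\le CV_0^{-1/p'}N_{ij}$. By Lemma 10 with $\epsilon/2$, we have $N_{ij}\le(\log n)^C$. The entries of $NH$ are at most $CV_0/n$.

Each $\Gamma_a$ is a disjoint union of at most $C(1+\log V_0)^C$ sets, each consisting of a class followed by one fixed transition. Lemma 9 therefore gives
$$\|N(I-H)\|\le CV_0^{1/2+2\epsilon},\qquad\|F\|\le1+CV_0^{1/2-1/p'+2\epsilon}.$$
These bounds hold on one set of typical designs for all $r$.

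*Small submatrices.* Since $r\bar r\le n$, every set with $|S|\le r$ satisfies
$$\sum_{i,j\in S}N_{ij}\le r\|N(I-H)\|+Cr^2V_0/n\le Cn^{2\epsilon}r\bar r.$$
Bounding the three terms of $F=F_0-F_0H+H$ separately gives
$$\|F_{SS}\|_F^2\le CV_0^{-2/p'}\Big\{(\log n)^Cn^{2\epsilon}r\bar r+\frac{r^2V_0^2}{n^2}\Big\}+C.$$
Both $V_0$ and $r^2V_0^2/n^2$ are at most $4r\bar r$. Since $p'>2$ and $\bar r\le\sqrt n$, we conclude that
$$\Lambda\le Cn^{4\epsilon}\big(1+r\bar r\,V_0^{-2/p'}\big)\le Cn^{5\epsilon}\,r\,\bar r^{\,4/p-3}.$$
Lemma 13 now gives $R(X,r)\ge cn^{-6\epsilon}r^{-1}\bar r^{\,3-4/p}$. Taking $p$ close to $p_*$ and $\epsilon$ small proves the theorem. ∎

**Proof of Corollary 5.** The left side of (2) is strictly decreasing in the exponent and equals $\Sigma$ at $4/3$. For equal level sizes, (2) gives $p_*=1+\log(t-1)/\log(s-1)$. Apply Theorem 4. ∎

**Proof of Theorem 6.** Simulate the second sample by proposing uniform rows and accepting each with probability $\varphi/L$. For any data and any pilot, the expected number of proposals is at most $Lr$. Thus $r_1=r_0+\lceil10Lr\rceil$ uniform draws reproduce the scheme with probability at least $0.9$.

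Let $X_1$ consist of the indicators of the first factor, and put $F=I-X_1X_1^{\rm T}$. This matrix satisfies the hypothesis of Lemma 13. It has bounded norm, zero diagonal, and $O(n)$ nonzero entries, all equal to $-1$. The set $S$ of the $r_1$ uniform draws therefore has $\mathbb E\|F_{SS}\|_F^2\le Cr_1^2/n$.

Under the two priors of Lemma 13, the observations of the original scheme have total variation distance at most $0.2+o(1)$. Its maximal risk is at least $c\theta_1^2$, with $\Lambda\le C(1+r_1^2/n)$. ∎

**Proof of Theorem 7.** Lemma 12 and (14) use only the independence of the rows and their moment bounds, so they apply to $(z_i,d_i,y_i)$. Since $GX=0$,
$$\Psi_{zy}-\theta_0\Psi_{zd}=z^{\rm T}Gu/k,\qquad \Psi_{zd}=\lambda_0\Psi_{zz}+z^{\rm T}Gv/k.$$
As in (15), both $z^{\rm T}Gu/k$ and $z^{\rm T}Gv/k$ are centred with mean square $O(1/n)$. Hence $|\mathbb E\Psi_{zd}|\ge1/8$ and $\operatorname{Var}\Psi_{zd}\le C/n$.

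The proof of Theorem 2 now applies with the event $|\hat\Psi_{zd}|<1/16$. The proof of Theorem 3 applies with $z_i-z_{i'}$ in place of $d_i-d_{i'}$, conditioning on the instruments and the other rows. For the lower bounds, model (1) is the submodel with $\lambda_0=1$, $f_0=0$ and $v_i=0$. ∎
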